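# Optimal Delay Scaling of Queue-Aware Slotted ALOHA on the Collision Channel: A Phase Transition at Load 1/e

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study slotted ALOHA with $N$ buffered users on a collision channel. Arrivals are independent and Poisson, with equal rates and a fixed total load $\lambda$. The users are memoryless and queue-aware: each chooses its transmission probability from the empty/nonempty status of at most $d$ fixed other queues. We minimize the mean delay over all choices of observed queues and probabilities, which may depend on $N$ and $\lambda$. For $\lambda<1/e$ and large $N$, the minimum is $\Theta(\log\frac{2N}{d+1})$ for every $1\le d<N$. One bit about one neighbor therefore reduces the delay from at least linear to logarithmic, and $N^{0.99}$ bits improve on this by at most a constant factor. For $1/e<\lambda<1$, the minimum is $\Omega(N/d)$. This bound is tight within a logarithmic factor when $d$ exceeds a sufficiently large multiple of $\log N$. Both lower bounds hold even if each user knows the exact lengths of its own queue and of the queues it observes.

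## I. Introduction

Slotted ALOHA [1] needs no scheduler and no record of past transmissions. Its drawback in large networks is delay. To remain stable, most of its $N$ users must transmit with probability $O(1/N)$, so packets wait $\Omega(N)$ slots even at a small constant load.

Dimitriou and Pappas [2] introduced a queue-aware variant in which a user changes its transmission probability when one designated neighbor is empty. They studied stability for two and three users and delay for two users, and found that this single bit improves both. Their motivation was delay-sensitive traffic from very many devices. It is therefore natural to ask how much delay queue awareness can remove when $N$ is large, and how many queues a user must observe to remove it.

We answer this question for the collision channel with symmetric Poisson traffic. Below load $1/e$ the answer is exact up to constants. Above $1/e$ it is exact up to a logarithmic factor, provided $d$ is at least a sufficiently large multiple of $\log N$.

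### A. Related Work

The stability of buffered ALOHA has been studied through dominant systems [3], [4] and mean-field limits [5]. Exact delay results mostly concern two users [2], [6]. Linear growth of the delay under geometric retransmission appears, for example, in [7].

More is known when users have memory. Superlinear polynomial backoff is stable at every load below one [8]. Raghavan and Upfal [9] obtained delay $O(\log N)$ at loads up to about $1/10$, together with a lower bound for a class of backoff-type protocols at high load. Goldberg, MacKenzie, Paterson and Srinivasan [10] obtained constant delay at every load below $1/e$. With common channel feedback, full throughput and linear delay are achievable [11]. These protocols store counters or other functions of the history, which the model of [2] does not allow.

Scheduling from empty/nonempty information was studied in [12], [13] for special interference graphs. On a collision channel, observing all queues permits a priority rule with constant delay. We are not aware of earlier bounds on the optimal delay between this extreme and ordinary ALOHA.

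Three earlier ideas enter our proofs. The estimate that a channel can stay jammed goes back to instability proofs for infinite populations [14], [15], a line of work completed for backoff protocols in [16]. The metastable low-backlog regime of ALOHA is classical [17]. Combining a fast regime with a rarely used recovery phase is an idea of [9], [10]. Here the recovery has to be produced by the queues themselves.

### B. Contribution

All results concern a fixed load, large $N$, and the model of Section II.

*1) Lower bounds.* These hold for all observation sets and all memoryless rules, including asymmetric rules that use exact queue lengths.

- At every load the delay is $\Omega(\log\frac{2N}{d+1})$.
- At every load above $1/e$ the delay is $\Omega(\frac N{d+1})$.

*2) Policies.* These use only empty/nonempty bits.

- For every load below $1/e$, one bit per user gives stability and delay $O(\log N)$. Grouping users then matches the first lower bound for all $d\geq1$.
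- For every load below one, $O(\log N)$ bits per user give delay $O(N)$. For $d\ge C\log N$, grouping matches the second lower bound within a logarithmic factor.

Section II defines the model and Section III states the main theorem. Sections IV and V prove the lower bounds. Sections VI and VII construct the two policies. The Appendix treats ordinary ALOHA.

## II. System Model

### A. Network Model

There are $N$ nodes with infinite first-in first-out buffers. Let $Q_i(t)$ be the length of queue $i$ at the start of slot $t$. In each slot the nonempty nodes decide independently whether to transmit, and a packet leaves if and only if exactly one node transmits. At the end of the slot, $A_i(t)$ packets join queue $i$. The $A_i(t)$ are independent Poisson variables of mean $\lambda/N$, where $0<\lambda<1$. We write $|x|=\sum_i x_i$.

A *$d$-aware policy* assigns to node $i$ a fixed set $O_i$ of at most $d$ other nodes. When nonempty, node $i$ transmits with a probability $\alpha_i$ that is a fixed function of the bits $1\{Q_j(t)>0\}$, $j\in O_i$. Ordinary ALOHA has $d=0$, and the policies of [2] have $d=1$.

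In an *extended* $d$-aware policy, $\alpha_i$ may be any function of the queue lengths in $O_i^+=O_i\cup\{i\}$.

For the constructions it is convenient to allow one unequal rate. A *balanced network* has $n$ nodes and total load $\lambda$, with rate $\nu$ at $n-1$ nodes and a rate in $[\nu,2\nu)$ at the remaining node. Thus $\lambda/(n+1)<\nu\le\lambda/n$.

### B. Stability and Delay

A policy is *stable* if the Markov chain $Q$ converges in law, from every initial state, to a stationary distribution $\pi$. Any two states lead to a common state in one slot, and every state can repeat itself. Hence there is at most one closed class, and it is aperiodic. Stability therefore follows if the time-averaged laws of $Q$ are tight from every initial state.

By Little's law, a stable policy has mean delay $D=E_\pi|Q|/\lambda\ge1$. We put $D=\infty$ for unstable policies. Let $D^*(N,d,\lambda)$ be the infimum of $D$ over $d$-aware policies, and set
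$$M=\frac N{d+1}.$$
Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on $\lambda$.

## III. Optimal Delay for $N$ Users

**Theorem III.1.** *Fix $\lambda\in(0,1)$. There are constants $c,C,N_0$ such that the following hold for all $N\ge N_0$ and $1\le d<N$.*

1. *If $\lambda<1/e$, then*
$$c\ln(2M)\le D^*(N,d,\lambda)\le C\ln(2M).$$
2. *If $\lambda>1/e$, then $D^*(N,d,\lambda)\ge cM$. If also $d\ge C\ln N$, then*
$$D^*(N,d,\lambda)\le CM\ln(2M).$$

*Both lower bounds also hold for extended $d$-aware policies.*

*Proof.* The lower bounds are Theorem V.1. The upper bounds follow from Theorems VI.1 and VII.1 by grouping. Let $n_0$ be a size beyond which the relevant theorem applies.

Given $g\geq1$, divide the nodes into $n=\lfloor N/g\rfloor$ groups, all of size $g$ except one whose size lies in $[g,2g)$. Allow only the first nonempty member of a group to transmit. The groups then act as the nodes of a balanced network. A $d'$-aware policy for the groups requires each node to observe at most $(d'+2)g$ nodes, and only $d'$ nodes if $g=1$. The total backlog is the same in both descriptions, so stability and delay carry over.

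For part 1, take $d'=1$ and $g=\max\{1,\min(\lfloor d/3\rfloor,\lfloor N/n_0\rfloor)\}$. Then $n_0\le n\le CM$, and Theorem VI.1 gives delay at most $C\ln(2M)$.

For part 2, Theorem VII.1 has $d'\le C_0\ln n$. Take $g=\lfloor d/(C_1\ln(2M))\rfloor$, which is positive when $d\ge C_1\ln(2N)$. For large $C_1$ we have $n_0\le n\le4C_1M\ln(2M)$ and $C_0\ln n+2\le C_1\ln(2M)$. The resulting policy is $d$-aware and has delay $O(n)$. ∎

**Remark 1.** Without queue awareness, $D^*(N,0,\lambda)\ge cN$; see the Appendix. Below $1/e$, the first bit thus gives an exponential improvement.

**Remark 2.** For $d=\lfloor N^\beta\rfloor$ with $0<\beta<1$, the optimal delay is $\Theta(\log N)$ below $1/e$ and $N^{1-\beta+o(1)}$ above it.

## IV. Preparatory Analysis

Fix an extended $d$-aware policy in stationarity, with $L=E|Q|<\infty$. Each node then has departure rate $\lambda/N$.

Let $X$ be the queue vector after the transmissions of slot $0$ and before its arrivals. Let $a_i$ be the probability that node $i$ would use if a single packet were added to $X$ at node $i$. Denote by $\mathcal H(\varepsilon,p)$ the event that $a_i\ge p$ for at least $\varepsilon N$ nodes.

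The first lemma bounds the cost of having many nodes ready to transmit.

**Lemma IV.1.** *For $\varepsilon\in(0,1)$ there are $c,C$, depending only on $\varepsilon$ and $\lambda$, such that for $M\ge C$ and $0<p\le1$,*
$$L\ge cMe^{-C/p}\,P(\mathcal H(\varepsilon,p)).$$

*Proof.* Condition on a value of $X$ in $\mathcal H(\varepsilon,p)$. Number the subsequent packets in order of arrival. Their nodes are independent and uniform, and are independent of the numbers of arrivals per slot.

Put $k_0=\lfloor\varepsilon M/2\rfloor$. Call one of the first $k_0$ packets *good* if its node $i$ has $a_i\ge p$ and no other of these $k_0$ packets goes to $O_i^+$. Each is good with probability at least $\varepsilon-k_0/M\ge\varepsilon/2$.

The indicators of bad packets are exchangeable, so their running averages form a reverse martingale. By Doob's inequality, some running average reaches $1-\varepsilon/4$ with probability at most
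$$\frac{1-\varepsilon/2}{1-\varepsilon/4}\le1-\frac\varepsilon4 .$$
So, with probability at least $\varepsilon/4$, at least $\varepsilon k/4$ of the first $k$ packets are good for every $k\le k_0$.

Let $K_t$ count the arrivals in slots $0,\dots,t-1$, and put $T=\lfloor k_0/(2\lambda)\rfloor$. The event that $K_t\ge4/\varepsilon+\lambda t/2$ for all $t\ge1$ has a fixed positive probability. Also $P(K_T>k_0)\to0$ as $M\to\infty$. Hence, with probability at least $c$, we have $\lambda T/2\le K_T\le k_0$, and at least $1+\varepsilon\lambda t/8$ good packets have arrived by each time $1\le t\le T$.

Condition on such an arrival sequence. If nothing has left before slot $t$, the good packets occupy distinct nodes, each transmitting with probability at least $p$. Split these nodes into two sets of size at least $\varepsilon\lambda t/16$. A collision occurs if both sets contain a transmitter. The probability of no departure in slots $1,\dots,T$ is therefore at least
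$$\prod_{t\ge1}\bigl(1-e^{-p\varepsilon\lambda t/16}\bigr)^2\ge e^{-C/p},$$
because $\sum_{t\ge1}-\ln(1-e^{-xt})\le\pi^2/(6x)$. On this event $|Q(T)|\ge\lambda T/2\ge cM$. ∎

The second lemma shows that a typical packet sees no change in its observed queues over a time much shorter than $M$. This is true even when a few queues are observed by everyone.

Consider the packets arriving in slots $0,\dots,\tau-1$. Such a packet, at node $i$, is *disturbed* if either

- another of these packets goes to $O_i^+$, or
- some $j\in O_i^+$ with $X_j>0$ has a departure in slots $1,\dots,\tau$.

Up to slot $\tau$, the node of an undisturbed packet uses the probability $a_i$ for as long as that packet is present.

**Lemma IV.2.** *The expected number of disturbed packets is at most $3\tau^2/M+L/4$.*

*Proof.* Counting ordered pairs of arrivals bounds the first cause by $(\lambda\tau)^2/M$.

For the second cause, let $Y_j$ count the arrivals at nodes $i$ with $j\in O_i^+$. It is independent of $X$ and Poisson with some mean $y_j$, where $\sum_jy_j\le\lambda\tau(d+1)$. Let $I_j$ indicate a departure from $j$ in slots $1,\dots,\tau$, so that $EI_j\le\lambda\tau/N$. The number of packets affected is at most
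$$\sum_jY_jI_j1\{X_j>0\}\le2\sum_jy_jI_j+\sum_j1\{X_j>0\}(Y_j-2y_j)^+ .$$
The first sum on the right has mean at most $2\tau^2/M$. Since $(Y_j-2y_j)^+\le(Y_j-y_j)^2/(4y_j)$, the second has mean at most $\frac14\sum_jP(X_j>0)\le L/4$. ∎

## V. The Lower Bounds

**Theorem V.1.** *Every extended $d$-aware policy has $D\ge c\ln(2M)$. If $\lambda>1/e$, it has $D\ge cM$.*

*Proof.* Since $D\ge1$, we may assume that $M$ is large. We may also assume $D<\infty$. Given $p$, call a packet *cautious* if it arrives at a node with $a_i<p$.

*Logarithmic bound.* Suppose $L\le\ln M$, as otherwise we are done. Apply Lemma IV.1 with $\varepsilon=1/2$ and $p=2C/\ln M$, where $C$ is the constant of that lemma. It gives $P(\mathcal H(1/2,p))=o(1)$.

Take $\tau=\lfloor1/(2p)\rfloor$. The expected number of cautious packets arriving in slots $0,\dots,\tau-1$ is at least $(\frac12-o(1))\lambda\tau$.

Generate the transmission decisions by comparing independent uniform variables with the transmission probabilities. An undisturbed cautious packet can leave by slot $\tau$ only if one of the $\tau$ variables of its node is below $p$. Given $X$ and the arrivals, this has probability at most $1/2$. Counting the packets present at time $\tau$ and using Lemma IV.2,
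$$L\ge\bigl(\tfrac14-o(1)\bigr)\lambda\tau-3\tau^2/M-L/4 .$$
Thus $L\ge c\ln M$.

*Linear bound.* Fix $\varepsilon,p\in(0,1)$ so small that
$$\gamma=\lambda(1-2\varepsilon)-e^{p-1}>0.$$
Suppose $L\le\delta^2M$. If $\delta$ is a small enough constant, Lemma IV.1 gives $P(\mathcal H(\varepsilon,p))\le\varepsilon$. With $\tau=\lfloor\delta M\rfloor$, the expected number of cautious packets is then at least $(1-2\varepsilon)\lambda\tau$.

In any state, let $x$ be the sum of the transmission probabilities of those nonempty nodes whose probability is below $p$. One of these nodes succeeds with probability at most $xe^{p-x}\le e^{p-1}$. Hence the expected number of undisturbed cautious packets that leave by slot $\tau$ is at most $e^{p-1}\tau$. Consequently
$$L\ge\gamma\tau-3\tau^2/M-L/4 .$$
For large $M$ this implies $\frac54\delta^2\ge\frac12\gamma\delta-3\delta^2$, which is false when $\delta<\gamma/9$. ∎

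## VI. Logarithmic Delay With One Bit

**Theorem VI.1.** *Let $\lambda<1/e$. Every sufficiently large balanced network has a stable $1$-aware policy with $D\le C\ln n$.*

### A. The Policy

Fix $\varepsilon\in(0,1/2)$ and then $\theta>0$ such that
$$\mu:=(1-\varepsilon)e^{-1-2\varepsilon}>\lambda,\qquad e^{\lambda(e^\theta-1)}(1-\mu+\mu e^{-\theta})\le1. \tag{1}$$
Put
$$p=\frac{\theta\varepsilon}{150\ln n},\qquad r=pe^{-1-2\varepsilon},\qquad m=\Bigl\lfloor\frac{\varepsilon}{400p}\Bigr\rfloor,\qquad q=\nu(1+n^{-1/2}).$$

Choose 24 nodes $v_1,\dots,v_{24}$ of rate $\nu$. They form the *ring*: $v_j$ observes $v_{j-1}$, and $v_1$ observes $v_{24}$. We call $v_{24}$ the *gate*. It is *open* when empty and *closed* otherwise.

Divide the other nodes into $m$ *lines* of length at most $\ell=\lceil n/m\rceil$. The first node of each line observes the gate. Every other line node observes its predecessor.

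> A nonempty node transmits with probability $p$ if its observed queue is empty. Otherwise it is silent, except that $v_1$ transmits with probability $q$.

Most of the time the network behaves like ALOHA with probability $p$ and holds $O(\log n)$ isolated packets. On its own, this regime would eventually jam.

Occasionally, however, all ring queues are nonempty at once. Then $v_1$ is almost critical and can keep the gate closed long enough for every line to fill and fall silent. When the gate reopens, each line drains from its front, so only $m$ nodes compete on behalf of the whole accumulated backlog.

### B. Resetting and Draining

Put $H=n^{40}$, $F=\lceil2n/\nu\rceil$ and $s=\lceil\sqrt n\rceil$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$, uniformly in the initial state.

W.o.p., no slot before $H$ has more than $\ln n$ arrivals. Suppose $\xi_t$ is determined by the end of slot $t$ and $|\xi_t|\le b(1+|A(t)|)$. Truncation and Azuma's inequality show that w.o.p., for all $t_1<t_2\le H$,
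$$\Bigl|\sum_{t_1\le t<t_2}\bigl(\xi_t-E[\xi_t\mid\mathcal F_t]\bigr)\Bigr|\le b\sqrt{t_2-t_1}\,\ln^3n, \tag{2}$$
where $\mathcal F_t$ is the history at the start of slot $t$.

A window of $F$ slots is *filling* if, in every line, the successive nodes receive packets in an increasing sequence of its slots. The time required in one line is a sum of at most $n$ independent geometric variables of mean at most $(1+o(1))/\nu$. So a given window is filling w.o.p. If the gate is closed throughout a filling window, all line queues become nonempty, and they remain so until the gate opens.

A state is *full* if all $n$ queues are nonempty.

**Lemma VI.2.** *From any state, a full state is reached within $n^{29}$ slots w.o.p.*

*Proof.* With probability at least $(\nu/2)^{24}$, every ring node receives a packet in the first slot. All ring queues then remain nonempty for as long as $v_1$ does.

Consider the random walk whose steps are the arrivals at $v_1$ minus its Bernoulli$(q)$ transmission attempts. After $F$ steps it has mean $-(2+o(1))\sqrt n$ and variance $(4+o(1))n$. By the central limit theorem it ends at a nonnegative value with probability at least $c$.

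A sequence with nonnegative sum has a cyclic shift with all partial sums nonnegative. So the walk stays nonnegative with probability at least $c/F$. In that case $v_1$ stays nonempty, whatever the other nodes do.

A full state is thus reached in $F+1=O(n^2)$ slots with probability at least $cn^{-26}$. There are at least $cn^{27}$ successive trials in $n^{29}$ slots. ∎

A *run* is a maximal set of consecutive nonempty nodes in a line. Only its first node, the *head*, can transmit. Hence the packets of a run that survive a slot still lie in a single run. A run is

- *heavy* if it holds at least two packets;
- *terminal* if it contains the last node of its line;
- *blocked* if it contains the first node of its line and the gate is closed.

Let $h(t)$ be the number of runs and $R(t)$ the number of packets in the ring.

Give position $i$ of each line the weight $u_i=(1+8\nu/r)^{\ell-i}$. Since $mr\ge c$, we have $1\le u_i\le C$. For a configuration $x$ of packets on the lines, define
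$$\Phi(x)=\sum_{\text{lines}}\sum_iu_i\Bigl[(x_i-1)^++1\{x_i>0,\ x_{i+1}>0\}\Bigr], \tag{3}$$
with $x_i=0$ beyond the end of a line. This function is nondecreasing, one packet changes it by at most $C$, and it vanishes exactly when there is no heavy run.

Write $\Phi(t)$ for its value at time $t$, and $\Psi(t)$ for its value after the terminal runs are deleted. Finally, put
$$\Gamma=40\sqrt n\,Q_{v_1}+\sum_{j=2}^{24}Q_{v_j}.$$

**Lemma VI.3.** *Suppose $h(t)\le(1+\varepsilon)/p$.*

1. *A nonempty node whose observed queue is empty succeeds with probability at least $r$.*
2. *If the gate is open and $\Phi(t)>0$, the drift of $\Phi$ is at most $-r/3$.*
3. *The increment of $\Psi$ is bounded above by a variable $\xi_t$ with $|\xi_t|\le C(1+|A(t)|)$. If the gate is open and $\Psi(t)>0$, then $E[\xi_t\mid\mathcal F_t]\le-r/3$.*
4. *If the gate is closed and all line queues are nonempty, the drift of $\Gamma$ is at most $-\nu$.*

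*Proof.* The success probability in part 1 is at least $p(1-p)^{h+24}(1-q)\ge r$.

For part 2, consider a heavy run with head $i$. A departure from it lowers $\Phi$ by $u_i$ and has probability at least $r$. New packets that land within distance one of another new packet contribute $O(n\nu^2)$ in expectation over the whole network, and we set them aside. The other arrivals inside the run contribute at most
$$2\nu\sum_{j\ge i}u_j\le ru_i/2 .$$
An arrival outside the heavy runs matters only if it lands on a single-packet run or next to a run. There are at most $3h$ such nodes. The drift is therefore at most
$$-\frac r2\sum_{\text{heavy runs}}u_{\text{head}}+O\Bigl(\frac{\ln n}n\Bigr)\le-\frac r3 .$$

For part 3, let $x$ consist of the nonterminal runs. Obtain $x'$ by removing the departing packet, if it belongs to $x$, and adding all new line packets. Surviving packets of terminal runs stay in terminal runs, so $\Psi(t+1)\le\Phi(x')$. The preceding calculation applies to $\xi_t=\Phi(x')-\Phi(x)$.

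In part 4 the lines are silent. If all ring queues are nonempty, the drift is $40\sqrt n(\nu-q)+23\nu=-17\nu$. Otherwise some nonempty ring node observes an empty one, and the drift is at most $(40\sqrt n+23)\nu-r\le-\nu$. ∎

### C. Evolution From a Full State

An *episode* begins when all ring queues are nonempty and no episode is in progress. It lasts until, but does not include, the next time at which the gate is open. A *gap* is the interval between two successive episodes. A slot is *stalled* if the gate is closed outside an episode. A *burst* is a set of 24 ring arrivals within $s$ consecutive slots.

A run is *marked* at time $t$ if either

- (M1) $t$ lies in an episode and the run contains the first node of its line, or
- (M2) the run is heavy and contains a packet that was in a marked run at time $t-1$.

Let $Z(t)$ be the number of packets in unmarked runs minus the number of unmarked runs. Episodes and marks are used only in the analysis.

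**Lemma VI.4.** *Start from any full state, and let $t_*$ be the end of the first episode. With probability at least $1-n^{-105}$, the following hold on $[0,H]$.*

1. *$h\le2/p$ and $Z\le600$.*
2. *Every later episode lasts at most $n^4$ slots, and $R\le n^4$ from $t_*$ onward. Moreover, $R(t)\le300$ if $t\ge s$ and $[t-s,t]$ meets no episode.*
3. *Among any 300 consecutive gaps, one is longer than $n^5$. A gap longer than $s$ has a burst in its last $s$ slots.*
4. *If $t\ge t_*$ and $\Phi>0$ at times $t+1,\dots,t+n^5$, then $\Phi(t+n^5)\le\Phi(t)-rn^5/4$.*

*Proof.* Let $\zeta$ be the first time at which $h>(1+\varepsilon)/p$, or $Z>1/p$, or more than $\varepsilon/p$ runs are heavy or blocked. We prove the estimates up to and including time $\zeta\wedge H$, and then show that $\zeta>H$.

Put $J=\lceil n^{9/8}\rceil$. Outside an event of probability $O(n^{-110})$, the following hold before $H$:

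- every slot has at most $\ln n$ arrivals, and every window of $F$ slots is filling;
- each ring node receives a packet in every window of $J$ slots;
- the ring receives at most $n^{1/4}$ packets in every window of $24J$ slots, and at most 300 in every window of $s$ slots;
- (2) holds for each of the finitely many processes to which we apply it.

*Step 1: the ring outside episodes.* Suppose $v_j$ is nonempty throughout $[t-24J,t]$. Then $v_{j+1},\dots,v_{24}$ in turn become nonempty and stay so, and the gate is closed at $t$. The same conclusion holds if $v_j$ has been nonempty since time $0$. So when the gate is open, every ring queue has been empty within the last $24J$ slots, and $R\le n^{1/4}$.

Outside episodes, some ring queue is empty. If $R>0$, a ring packet therefore leaves with probability at least $r$. By (2), any $\lceil n^{1/3}\rceil$ consecutive such slots contain more than $n^{1/4}+300$ ring departures. Thus, within $\lceil n^{1/3}\rceil$ slots after any time at which the gate is open, either $R=0$ or an episode begins. This has three consequences.

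- Every stretch of stalled slots lasts at most $\lceil n^{1/3}\rceil$ slots. Each begins with an arrival at the gate, so every window of $s$ slots contains $O(n^{1/3})$ stalled slots.
- Every episode after the first starts with $R\le n^{1/4}+300$.
- The ring is empty at some point of any $s$ consecutive times outside episodes. This gives the bound $R\le300$ in part 2 and the burst in part 3.

*Step 2: episodes.* A gap of length at most $n^5$ contains either a burst or a gate arrival in its first $s$ slots. Given the history at the start of a gap, the probability that it has length at most $n^5$ and contains one of these is
$$O(n^5n^{-12}+n^{-1/2})=O(n^{-1/2}).$$
The probability of 300 consecutive such gaps before $H$ is $O(Hn^{-150})=O(n^{-110})$. This proves part 3. It also shows that an interval of length $n^5$ meets at most 300 episodes.

Suppose an episode after the first has lasted $F$ slots. Then all line queues are nonempty and $R=O(n^{9/8})$, so $\Gamma\le n^2$. If it lasted another $\lceil n^4/2\rceil$ slots, Lemma VI.3 and (2) would give
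$$\Gamma\le n^2-cn^3+Cn^{5/2}\ln^3n<0.$$
So it lasts at most $n^4$ slots. The arrival bounds now give $R\le n^4$, which completes part 2.

*Step 3: marked runs.* An interval of $n^5$ slots after $t_*$ contains $O(n^4+n^{5-1/6})=o(rn^5)$ slots with a closed gate. In those slots the drifts in parts 2 and 3 of Lemma VI.3 are at most $C$. That lemma and (2) now give part 4, and the same statement for $\Psi$.

Since $\Psi=0$ on $[0,t_*]$, for every $t$ there is a time $t_0\in[t-n^5,t]$ with $\Psi(t_0)=0$. At $t_0$, a line has at most two marked runs: its terminal run and the run containing its first node.

Rule (M2) cannot increase the number of marked runs, because runs do not split. Rule (M1) adds at most one per line per episode, because the first node of a line is not served during an episode. Hence at most $302m$ runs are marked at time $t$.

*Step 4: unmarked runs.* Call a new line packet a *contact* if it lands within distance one of a packet in an unmarked run, or of an earlier packet of the same slot. Before $\zeta$ the unmarked runs hold at most $3/p$ packets. Reveal the nodes of the new packets one at a time. Each is a contact with conditional probability $O(\ln n/n)$, and a window of $s$ slots has at most $s\ln n$ arrivals. The probability that some such window has more than 300 contacts is at most
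$$H\bigl(Cn^{-1/2}\ln^2n\bigr)^{301}=O(n^{-110}).$$

By (M2), a heavy unmarked run at time $t+1$ consists only of new packets and of packets that were in unmarked runs at time $t$. Also, $Z$ is the function (3) with unit weights, evaluated on the unmarked runs. Its monotonicity gives
$$Z(t+1)\le Z(t)-1\{\text{a heavy unmarked run is served}\}+2\,\#\{\text{contacts in slot }t\}.$$

In a slot that is not stalled, no unmarked run is blocked. If $Z>0$ in such a slot, the indicator has conditional mean at least $r$. If $Z$ remained positive for $s$ slots after a zero, (2) would give at least $rs/3>600$ decrements, which is impossible. Since $Z(0)=0$, it follows that $Z$ vanishes at least once every $s$ slots and that $Z\le600$.

At most $303m+600\le\varepsilon/p$ runs are therefore heavy or blocked. So $\zeta\le H$ is possible only if $h(\zeta)>(1+\varepsilon)/p$.

*Step 5: the number of runs.* If $t<\zeta$ and $h(t)\ge1/p$, at least $(1-\varepsilon)/p$ runs are unblocked single packets. One of them leaves with probability at least $(1-\varepsilon)r/p=\mu$. A departure never increases $h$, and an arrival increases it by at most one. By (1), $e^{\theta h}$ is a supermartingale while $h\ge1/p$ and $t<\zeta$.

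Initially $h=m<1/p$. Apply the maximal inequality to each excursion above $1/p$, and sum over the slot in which it starts. The probability of exceeding $(1+\varepsilon)/p$ by time $\zeta\wedge H$ is at most
$$H\,Ee^{\theta|A(0)|}\,e^{-\theta\varepsilon/p}=O(n^{-110}).$$
Adding the exceptional probabilities completes the proof. ∎

### D. Stability and Average Delay

Put $V=\Phi+n^2\Gamma$. Then $|Q|\le V+n$, departures do not increase $V$, and one packet changes $V$ by at most $n^3$.

**Lemma VI.5.** *From any initial state, the following hold with probability at least $1-n^{-100}$.*

1. *$V(H)\le\max\{V(0)-H/n,\ H/n\}$.*
2. *If $V(0)\le H/n$, then $|Q(H)|\le2n^5\ln n$. If in addition the last $n^6$ slots contain no burst, then $|Q(H)|\le3/p$.*

*Proof.* By Lemma VI.2, a full state is reached at a time $\sigma\le n^{29}$, and $V(\sigma)\le V(0)+n^{33}$. Apply Lemma VI.4 from $\sigma$, and let $t_*$ be the end of the episode starting there.

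During that episode all line queues are nonempty, so the drift of $V$ is at most $C-n^2\nu\le-1$. By (2),
$$V(t_*\wedge H)\le V(0)+2n^{33}-(t_*\wedge H-\sigma).$$

After $t_*$ we have $n^2\Gamma\le n^7$. Also, $\Phi$ falls by at least $rn^5/4$ every $n^5$ slots until it vanishes. From then on it vanishes at least once every $n^5$ slots, so $\Phi\le Cn^5\ln n$. Consequently
$$V(H)\le\max\{V(0)+3n^{33}-rH/4,\ n^8\},$$
which implies part 1.

If $V(0)\le H/n$, the same estimates show that $\Phi$ vanishes between $t_*$ and $H/2$. Thus $\Phi(t_0)=0$ for some $t_0\in[H-n^5,H]$. At $t_0$ the lines hold at most $2/p$ packets, so $|Q(H)|\le2n^5\ln n$.

Suppose an episode meets $[H-n^5,H]$. Going back through at most 300 episodes, we reach a gap longer than $n^5$. That gap ends with a burst, which lies in the last $n^6$ slots.

Without such a burst, therefore, no episode meets $[H-n^5,H]$. Then no run is marked at $t_0$, and none becomes marked by time $H$. Hence $|Q(H)|=h+Z+R\le2/p+900\le3/p$. ∎

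*Proof of Theorem VI.1.* Let $\kappa=1/(n^3H)$, and let $K$ count the arrivals in $H$ slots. We always have $\kappa V(H)\le\kappa V(0)+K/H$, and $Ee^{2K/H}\le C$. Lemma VI.5 and the Cauchy–Schwarz inequality give
$$Ee^{\kappa V(H)}\le\bigl(e^{-n^{-4}}+Cn^{-50}\bigr)e^{\kappa V(0)}+2\le\bigl(1-\tfrac12n^{-4}\bigr)e^{\kappa V(0)}+2 .$$
Iterating proves tightness from every state, and hence stability. It also gives $E_\pi e^{\kappa V}\le4n^4$. In particular,
$$E_\pi|Q|^2=O(n^{90}),\qquad \pi(V>n^4H)\le4n^4e^{-n}.$$

Run the stationary chain for $n^5+1$ blocks of $H$ slots. Outside an event of probability $O(n^{-95})$, it starts with $V\le n^4H$ and the conclusions of Lemma VI.5 hold in every block. The last block then starts with $V\le H/n$.

A burst occurs in the final $n^6$ slots with probability $O(n^6n^{-12})$. Using Cauchy–Schwarz on the exceptional event,
$$E_\pi|Q|\le\frac3p+2n^5\ln n\cdot O(n^{-6})+O(n^{45-95/2})=\frac3p+o(1).$$
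Since $1/p=O(\ln n)$, the theorem follows. ∎

## VII. Linear Delay at Every Load Below One

**Theorem VII.1.** *Let $\lambda<1$. Every sufficiently large balanced network has a stable policy in which each node observes at most $C_0\ln n$ bits and $D\le Cn$. Here $C_0$ depends only on $\lambda$.*

### A. The Policy

Let $E_1,E_2,\dots$ be independent exponential variables of mean one. Choose $b$, and then an integer $G$, so large that
$$\eta:=E[E_1;\,E_1\le b]\cdot P(E_2+\dots+E_G>3b)>\lambda. \tag{4}$$
Fix $\vartheta$ with $1-e^{-2b}<\vartheta<1-e^{-3b}$. Let $w=\lceil C'\ln n\rceil$, where $C'$ is a large constant.

Choose $G$ *control nodes* $g_1,\dots,g_G$ of rate $\nu$, which everyone observes. Divide the other nodes into $G$ lines whose lengths differ by at most one. Each line has total rate $(1+o(1))\lambda/G$.

A slot *belongs to line $j$* if $g_1,\dots,g_{j-1}$ are nonempty and $g_j,\dots,g_G$ are empty. Only that line may then transmit.

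Any other slot is a *control slot*, and a single control node transmits in it. This is $g_1$ if all control queues are nonempty. Otherwise it is the first nonempty control node that follows an empty one.

Extend each line by fictitious positions that count as nonempty. Node $i$ is *eligible* if at least $\vartheta w$ of the positions $i+1,\dots,i+w$ are nonempty.

> In a slot belonging to its line, a nonempty eligible node transmits if and only if none of the preceding $2w$ nodes is both nonempty and eligible.

Each node observes at most $G+3w$ bits.

### B. Proof of Theorem VII.1

*Step 1: cycles.* The control queues evolve independently of the line queues, and every control slot has a departure. A *cycle* starts with all control queues empty. It ends when, having all been nonempty at once, they are all empty again. Cycles, together with the arrivals in them, are independent and identically distributed. We claim that their length $T$ satisfies
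$$P(T>t)\le Ce^{-c\nu t}. \tag{5}$$

Call an emptying of $g_1$ a *reset*. The initial block of nonempty control nodes shrinks only at a reset. In each line slot it grows with probability $1-e^{-\nu}$, and it can grow at most $G$ times between resets.

Except with probability $Ce^{-c\nu t}$, the first $t$ slots contain at most $2G\nu t$ control arrivals, and hence at most that many control slots. With a similar exception, the block grows at least $\nu t/4$ times, so there are at least $\nu t/(4G)-1$ resets.

If $T>t$, then between any two of these resets $g_1$ receives a packet in a control slot. The number of its arrivals in the first $\lfloor2G\nu t\rfloor$ control slots is Poisson with mean at most $2G\nu^2t$. This number reaches $\nu t/(4G)-2$ with probability at most $Ce^{-c\nu t}$, which proves (5). The same argument, for large $t$, shows that from any initial state the control queues are eventually all empty.

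A cycle is *regular* if it has at most $\ln n$ control arrivals, any two of which are more than $\ln n$ slots apart. By (5), a cycle is regular with probability $1-o(1)$.

A regular cycle consists of phases $1,\dots,G$, followed by the draining of the control queues. Phase $j$ ends at the first arrival to $g_j$ after that phase begins, and all but at most $\ln n$ of its slots belong to line $j$. The phase lengths, multiplied by $\nu$, converge jointly in law to $E_1,\dots,E_G$. Together with (5), this gives
$$\nu ET\to G,\qquad ET^2=O(n^2).$$

*Step 2: good phases.* Fix a line. Its phase in cycle $k\ge2$ is *good* if the following hold.

- Cycles $k-1$ and $k$ are regular, and the phase lasts at most $b/\nu$ slots.
- None of the $\lfloor3b/\nu\rfloor$ slots preceding the phase belongs to the line.
- Among any $w$ consecutive positions, at least $\vartheta w$ are fictitious or received a packet in those preceding slots.
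- Among any $w$ consecutive real nodes, fewer than $\vartheta w$ receive a packet during the phase.

Line arrivals are independent of the control process. Given the first two conditions, Hoeffding's inequality and a union bound give the last two with probability $1-o(1)$, provided $C'$ is large.

Let $S_k$ be the number of slots of the phase that belong to the line if the phase is good. Put $S_k=0$ otherwise, and $S_1=0$. Then $\nu ES_k\to\eta$ for $k\ge2$.

We claim that in a good phase every slot belonging to the line has a departure, until all packets present at the start of the phase have left. Let $f$ be the largest position served so far in the phase, with $f=1$ initially. We show by induction that the nodes before $f$ hold only packets that arrived during the phase.

No node after $f$ has been served, so every node $i\ge f$ is eligible. By the induction hypothesis, every node $i<f-w$ is ineligible. Consider a nonempty eligible node $i$ other than the first such node.

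- If $i\le f+w$, the first such node is within $2w$ positions of $i$.
- If $i>f+w$, one of the unserved nodes $i-w,\dots,i-1$ is nonempty and eligible.

In both cases $i$ is silent. So exactly the first nonempty eligible node transmits. If it lies after $f$, all nodes from $f$ up to its predecessor are empty, and the induction continues. If there is no nonempty eligible node, all nodes from $f$ onward are empty and only new packets remain. This proves the claim.

*Step 3: the backlog.* Let $B_k$ be the backlog of the line at the start of cycle $k$, and let $I_k$ count its arrivals in that cycle. By the claim,
$$B_{k+1}\le(B_k-S_k)^++I_k .$$
Therefore $Y_k=(B_k-S_k)^+$ satisfies $Y_{k+1}\le(Y_k+\xi_k)^+$, where $\xi_k=I_k-S_{k+1}$.

Since $\nu EI_k\to\lambda$, (4) gives $E\xi_k\le-cn$. Also $E\xi_k^2\le Cn^2$. The variable $\xi_k$ depends only on cycles $k$ and $k+1$. Hence the even terms are independent and identically distributed, and so are the odd terms.

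Kingman's bound [18] states that a random walk with step mean $-a<0$ and step variance $v$ has expected supremum at most $v/(2a)$. Iterate the recursion and apply this bound to each parity, with time reversed. We obtain $EB_k\le B_1+Cn$ for all $k$.

Summing over the $G$ lines, the chain observed at cycle starts is tight from every initial state. Since cycles have finite mean length, the policy is stable. Starting from the empty state and using Fatou's lemma, the embedded chain has a stationary law with mean total backlog at most $Cn$.

The length of a cycle and its total number $K$ of arrivals are independent of the backlog at its start. The cycle formula gives
$$E_\pi|Q|\le\frac{Cn\,ET+E[TK]}{ET}=O(n).\qquad∎$$

## VIII. Conclusions

For memoryless queue-aware ALOHA on the collision channel with symmetric Poisson traffic, the value of queue information changes abruptly at load $1/e$. Below this load, one bit per user gives logarithmic delay, and no policy observing $N^{1-\epsilon}$ queues per user improves on that order. Above it, the product of the delay and the number of observed queues is at least of order $N$.

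The results are asymptotic, and the constants in the constructions are large. The one-bit policy also requires one node to know its arrival rate accurately. We have not determined the optimal order at $\lambda=1/e$. Above $1/e$, a logarithmic gap remains, and our upper bound does not cover $d<C\log N$. Channels with multi-packet reception are not treated here.

## Appendix

**Ordinary ALOHA has delay $\Omega(N)$.** Consider a stable policy with fixed probabilities $\alpha_i$. For $1/N\le x\le1$, let $B$ be the set of nodes with $\alpha_i\in[x,2x)$.

While all queues in $B$ are nonempty, the departures from each are dominated by a Bernoulli process of rate at most $2xe^{-x(|B|-1)}$. Suppose this rate were below $\lambda/N$. From a sufficiently large initial state, all these queues would then tend to infinity with positive probability, contradicting stability. Hence
$$|B|\le1+x^{-1}\ln(2xN/\lambda).$$

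Sum this bound over $x=2^kb/N\le1$ with $k\ge0$. For a large constant $b$ and large $N$, at most $N/2$ nodes have $\alpha_i\ge b/N$. Each remaining node has departure rate $\lambda/N$, so it is nonempty with probability at least $\lambda/b$. Therefore $D\ge N/(2b)$. ∎
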